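# Learning Bounded In-Degree Bayesian Networks is NP-Hard Under Exchangeable Structure Priors That Allow Many v-Structures

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Chickering (1996) proved that finding a most probable Bayesian network under the BDe metric is NP-complete for a flat prior on structures with at most two parents per node. Other priors and structural restrictions have since been studied one at a time. We give one hardness proof for all *exchangeable* priors, those that ignore the names of the variables, under three conditions. The number of parents is bounded, nonzero prior probabilities are at least $2^{-\mathrm{poly}(n)}$, and for all large $n$ the prior allows a structure with $n^{\Omega(1)}$ disjoint v-structures. More generally, it suffices that some allowed structure is $n^{\Omega(1)}$ node deletions away from a triangular cactus. No other closure property is assumed. Hardness is under Turing reductions, and for flat priors it also holds for BIC and BDeu on binary data. Search over triangular cacti is itself polynomial.

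## 1 Introduction

A Bayesian method for learning a network structure $G$ from a database $D$ maximizes $\pi(G)\,p(D\mid G)$. The structure prior $\pi$ also determines the search space, because it can give probability zero to unwanted structures. Chickering (1996) showed that likelihood equivalence and prior equivalence do not make this search tractable. We ask whether a better choice of $\pi$ can.

Let the variables be numbered $1,\dots,n$, and let $\Pi_i$ be the parent set of $i$ in $G$. The BDe metric of Heckerman et al. (1995) can be written as

$$p(D\mid G)=\prod_{i=1}^n\frac{\Phi(\Pi_i\cup\{i\})}{\Phi(\Pi_i)},\qquad \Phi(S)=\prod_x\frac{\Gamma(N'_S(x)+N_S(x))}{\Gamma(N'_S(x))}. \tag{1}$$

Here $x$ ranges over the joint states of $S$, and $N_S(x)$ counts the cases in state $x$. The parameters are $N'_S(x)=N'p_0(X_S=x)$, for a joint distribution $p_0$ and an equivalent sample size $N'$. The BDeu metric takes $p_0$ to be uniform. For $m$ cases of binary variables, the BIC score is the logarithm of the same product, with $\ln\Phi(S)=\sum_x\left(N_S(x)\ln N_S(x)-\frac12\ln m\right)$.

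A *structure prior* is a sequence $\pi=(\pi_n)$, where $\pi_n$ is a distribution on the structures with $n$ nodes. A structure is *allowed* if its probability is positive. We call $\pi$ *admissible* if there are integer constants $K$ and $b$ such that

1. $\pi_n$ is exchangeable, that is, unchanged by permuting the nodes;
2. no node of an allowed structure has more than $K$ parents;
3. every allowed structure has probability at least $2^{-n^b}$.

The prior is *flat* if all allowed structures on $n$ nodes are equally probable. Flat priors satisfy the third condition with $b=2$. Each admissible prior defines a decision problem.

**$\pi$-LEARN**
INSTANCE: A complete database $D$ over $n$ variables, BDe parameters for all sets of at most $K+1$ variables, and a rational number $p$.
QUESTION: Is there a structure $G$ with $\pi_n(G)\,p(D\mid G)\ge p$?

A *v-structure* is an induced substructure $u\to v\leftarrow w$. A *triangular cactus* is a structure that has no v-structure and whose skeleton has no cycle longer than three. It is a forest of edges and triangles, and every structure with at most one parent per node is an example. The *defect* of a structure is the least number of nodes whose deletion leaves a triangular cactus. A structure with $r$ disjoint v-structures has defect at least $r$.

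Our main result, Theorem 8, is the following.

> Let $\pi$ be admissible and let $\gamma>0$. If for all large $n$ some allowed structure has defect at least $n^\gamma$, then $\pi$-LEARN is NP-hard under Turing reductions.

Thus one allowed structure of large defect at each size is enough, whatever else the prior allows or forbids. The restriction matters for causal learning, because every edge direction shared by an equivalence class derives from its v-structures.

Earlier hardness proofs treat particular search spaces. These include bounded in-degree (Höffgen, 1993; Chickering, 1996; Chickering et al., 2004), polytrees (Dasgupta, 1999; Harviainen et al., 2026), paths (Meek, 2001), and bounded treewidth (Srebro, 2003; Korhonen and Parviainen, 2013). Grüttemeier and Komusiewicz (2022) examine a range of further sparsity constraints. Polynomial algorithms are known for trees (Chow and Liu, 1968), for polytrees within a bounded number of edges of a branching (Gaspers et al., 2015), and for moral graphs of bounded vertex cover number (Korhonen and Parviainen, 2015). Each of these tractable spaces has bounded defect.

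The closest precedent in form is the theorem of Lewis and Yannakakis (1980) on node deletion for all nontrivial hereditary graph properties. Their reduction is built around a fixed forbidden subgraph. We have no such subgraph, because the allowed set may change arbitrarily with $n$.

Our reduction instead learns about the prior from the search procedure. It encodes an independent set problem in such a way that the intended solutions are known to be allowed. The procedure may return an unintended solution, which reveals larger allowed structures, and these are used in the next encoding. After logarithmically many stages, the reduction can build an encoding in which acyclicity alone excludes unintended solutions.

We do not prove that small defect implies tractability; Meek's paths have defect zero. Our theorem also does not cover unpenalized maximum likelihood, which several of the earlier results do.

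## 2 $\pi$-LEARN is NP-Hard

Section 2.1 develops the three operations from which the reduction is built, and Section 2.2 combines them. Section 2.3 gives consequences and limits of the theorem. Section 2.4 proves three supporting lemmas.

Fix $n$, and let $\mathcal C$ be the set of allowed structures on $n$ nodes. Two structures are *equivalent* if they have the same skeleton and the same v-structures (Verma and Pearl, 1990). We write $A+B$ for the disjoint union of $A$ and $B$ with no edges between them, and $rA$ for the union of $r$ such copies of $A$.

A structure is *available* if, after its nodes are renamed, it is equivalent to an induced substructure of a member of $\mathcal C$. Induced substructures of available structures are available. By exchangeability, an available structure can be placed on any chosen nodes.

### 2.1 Reduction from GAP-IS to $\pi$-LEARN

Let $\alpha(H)$ be the size of a largest independent set of a graph $H$. For some constant $\eta>0$, the following promise problem is NP-hard (Chlebík and Chlebíková, 2006).

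**GAP-IS**
INSTANCE: A 3-regular graph $H_0$ with $s/4$ vertices and an integer $k_0$, such that $\alpha(H_0)\ge k_0$ or $\alpha(H_0)\le k_0-\eta s$.
QUESTION: Is $\alpha(H_0)\ge k_0$?

Subdividing an edge twice increases $\alpha$ by exactly one (Poljak, 1974). Let $H$ be $H_0$ with every edge subdivided twice, and let $k=k_0+|E(H_0)|$. Then $\alpha(H)\ge k$ in a yes instance, and $\alpha(H)\le k-\eta s$ in a no instance.

The graph $H$ has $s/4$ *original* vertices and $3s/4$ *link* vertices, and no cycle shorter than nine. Color its edges properly with three colors, by giving distinct colors to the edges at each original vertex and then coloring the middle edges. We use *vertex* for these graphs and *node* for network structures.

**Weight queries.** A structure $G$ *covers* a set $S$ of at least two nodes if $S\setminus\{i\}\subseteq\Pi_i$ for some $i\in S$. By acyclicity, this $i$ is unique. The covered sets form the characteristic imset of Hemmecke et al. (2012). Equivalent structures cover the same sets, and the covered pairs and triples determine the equivalence class. Whether $S$ is covered depends only on the substructure induced by $S$. A structure without v-structures has a chordal skeleton and covers exactly its cliques.

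Given integer weights $w(S)$ for $2\le|S|\le4$, let $w(G)$ be the total weight of the sets covered by $G$. A *weight query* asks whether $w(G)\ge\tau$ for some $G\in\mathcal C$. The weights and the integer $\tau$ are written in unary. The proofs of Lemmas 1 to 3 are postponed to Section 2.4.

**Lemma 1** *Let $\pi$ be admissible. A weight query reduces in polynomial time to $\pi$-LEARN with binary variables and one case. It also reduces to deciding whether some allowed structure reaches a given score on a binary database, where the score is BIC, or BDeu with any fixed rational $N'>0$.*

We use three *patterns*. They are the v-structure $V$, the complete structure on four nodes, and the *diamond*, which has four nodes, five edges and no v-structure.

**Lemma 2** *If an allowed structure has defect $\delta$ and at most $K$ parents per node, then $rA$ is available for some pattern $A$ and some $r\ge\delta/(12(8K+1))$.*

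**Systems of blocks.** A *directed block* $(c;a,b)$ is a v-structure with *head* $c$ and parents $a,b$. An *undirected block* is the skeleton of one of the other two patterns.

A *system* consists of a node set $U$ and a list of blocks on $U$, either all directed or all undirected. Each block is either *forced*, or *optional* with a positive integer weight written in unary. In a directed system, the two parents of a block must not be adjacent in any block. In an undirected system, two blocks share at most one node.

A *selection* is a set of blocks that contains all forced blocks and satisfies one further condition:

- in a directed system, the heads are distinct and the union is acyclic;
- in an undirected system, the union is chordal.

Its *weight* is the total weight of its optional blocks. Its *graph* is the union of its blocks, on the whole node set $U$. We identify a chordal graph with the equivalence class of structures that have this skeleton and no v-structure.

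**Lemma 3** *Given a structure $R$, a system and an integer $\tau\ge0$, a polynomial-time algorithm with weight queries produces one of the following:*

*(i) a guarantee that no selection of weight at least $\tau$ has a graph $F$ with $R+F$ available;*

*(ii) a selection of weight at least $\tau$ whose graph $F$ has $R+F$ available;*

*(iii) for undirected systems only, a guarantee that $R+V$ is available.*

**Trials.** An *encoding* of $H$ is a system whose optional blocks are divided into *pieces*, one for each vertex. Each piece has two distinguished subsets, its *on state* and its *off state*. We require the following.

- The on state weighs one more than the off state.
- In every selection, a piece that is not in its on state weighs at most as much as its off state.
- For every independent set $I$, turning on the pieces of $I$ and turning off the others gives a selection. We call its graph an *intended* graph.

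Unless stated otherwise, a piece is a single block of weight one, and its off state is empty.

Suppose we know that $R+F$ is available for every intended graph $F$. A *trial* applies Lemma 3 with $\tau$ equal to $k$ plus the total weight of the off states. In outcome (i), $\alpha(H)<k$, and we answer no.

In outcome (ii), at least $k$ pieces are on. Call an edge of $H$ a *collision* if both of its ends are on, and compute a maximal matching of collisions. If it has fewer than $\eta s/2$ edges, deleting its ends from the set of on vertices leaves an independent set larger than $k-\eta s$. We then answer yes.

Otherwise, put $\varepsilon=\eta/30$. At most 14 vertices lie within distance two of an edge. We can therefore choose greedily at least $\varepsilon s$ collisions at pairwise distance at least three.

So a trial decides the instance, or adds one $V$ to $R$, or returns a selection with $\varepsilon s$ well-separated collisions. The next three lemmas turn collisions into new available structures.

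**Three operations.** A *block tree* is a union of blocks of one kind whose node–block incidence graph is a tree. If the blocks are directed, their heads must be distinct. Removing the edges of a block $e$ leaves one component for each node $x$ of $e$, the *branch* at $x$. Each branch is an induced substructure of the tree.

We say that a trial *makes $B$ from $A_1,\dots,A_j$* if the following holds for every $R$. Given that $R+10s(A_1+\dots+A_j)$ is available, the trial decides the instance, or ends in outcome (iii), or shows that $R+rB$ is available for some $r\ge\varepsilon s/3$.

**Lemma 4 (Doubling)** *Let $e$ be a block of a block tree $A$, and let $x_1,x_2,x_3$ be distinct nodes of $e$. If $e$ is directed, assume that its head lies in no other block. Let $A^{(j)}$ consist of two copies of $A$ with their branches at $x_j$ identified. A trial makes $A^{(j)}$ from $A$, for some $j$ that depends on its outcome. If $e$ is directed, then $x_j$ is not the head.*

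**Proof:** For each edge of $H$ of color $j$, take a forced copy of the branch at $x_j$. The piece of a vertex $v$ is a copy $e_v$ of $e$. Its node $x_j$ is the node $x_j$ of the branch belonging to the edge of color $j$ at $v$. Every remaining node of $e_v$ receives a private forced copy of its branch. Two vertices share at most one edge, so this is a system.

An intended graph has at most $4s$ components, and each is a copy of $A$ or of a branch. It is therefore an induced substructure of $10sA$, and we may run a trial.

A collision $uv$ of color $j$ gives a copy of $A^{(j)}$, formed by $e_u$, $e_v$ and their branches. The chosen collisions are at distance at least three, and $H$ has no short cycle. Hence these copies are disjoint, and every other block meets their union in at most one node. Their union is thus induced. At least a third of them have the same color. That color cannot belong to the head, because selected blocks have distinct heads. □

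A *leaf* is a directed block $(c;a,y)$ in which $c$ and $a$ belong to no other block. Its *tip* is $a$ and its *base* is $y$. The *star* $Y$ consists of four leaves with a common base, its *center*.

**Lemma 5 (Sprouting)** *Let $A$ be a directed block tree, and let $x$ be a node that lies in exactly one block. From $A$ and $Y$, a trial makes $A$ with a new leaf based at $x$.*

**Proof:** Let $f$ be the block that contains $x$. For each original vertex $v$, take a copy of $A$ in which $f$ is the piece of $v$ and all other blocks are forced. Write $x_v$ for its copy of $x$. The piece of a link vertex adjacent to $v$ is a block $(c;a,x_v)$. Here $a$ is private, and the head $c$ is shared with the piece of the adjacent link vertex.

Consider an intended graph. If $v$ is on, its copy of $A$ is a component. If $v$ is off, that copy splits into two branches and the node $x_v$, which carries at most three leaves. There are at most $2s$ further nodes, all isolated. So the intended graph is an induced substructure of $10s(A+Y)$.

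Two link vertices cannot collide, because their pieces have the same head. Each collision therefore gives a copy of $A$ with a leaf at $x$. The chosen copies are disjoint, and each contains all parents of its own nodes. Their union is thus induced. □

A *claw* with center $b$ and base $y$ consists of three leaves $(c_i;a_i,b)$ and a block $(t;b,y)$, where $b$ and $t$ belong to no further block. Its tips are $a_1,a_2,a_3$. To *remove* a leaf or a claw is to delete all its nodes except the base. To *join* a claw and a leaf is to identify the tip of the leaf with one tip of the claw. Let $P$ be the block tree

$$(t;c_1,c_2),\qquad (b;t,c_3). \tag{2}$$

We call $c_1,c_2,c_3$ the *ends* of $P$.

**Lemma 6 (Joining)** *Let $X$ be the graph of a selection in a directed system. Designate $s/4$ claws and $3s/4$ leaves of $X$, where a node may lie in two of them only if it is the base of both. Suppose that $R+X+10sP$ is available.*

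*Then a trial either decides the instance or finds at least $\varepsilon s$ disjoint pairs, each consisting of a designated claw and a designated leaf, such that $R+X'$ is available. Here $X'$ is obtained from $X$ by joining each pair and removing the unpaired designated claws and leaves.*

**Proof:** Assign the claws to the original vertices and the leaves to the link vertices, and force all other blocks. Identify the three tips of each claw with the tips of the leaves of its three neighbors in $H$. Identify the heads of the leaves of adjacent link vertices.

The piece of a link vertex is its leaf. The piece of an original vertex consists of its claw and two additional blocks.

| Block | Weight | State |
|---|---|---|
| $(c_i;a_i,b)$, for $i=1,2,3$ | 1 each | on |
| $(t;b,y)$ | 3 | on |
| $(t;c_1,c_2)$ | 2 | off |
| $(b;t,c_3)$ | 3 | off |

The only new adjacencies within a claw are $tc_1$ and $tc_2$, so no block has adjacent parents. The on state weighs 6 and the off state weighs 5.

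Suppose a selection contains $(b;t,c_3)$. Acyclicity then excludes $(t;b,y)$ and $(c_3;a_3,b)$. If it also contains $(t;c_1,c_2)$, acyclicity excludes the other two leaves as well. In either case the piece weighs at most 5. Without $(b;t,c_3)$, only one block with head $t$ can be selected, and weight 6 requires the on state. So we have an encoding.

An intended graph consists of $X$ with the off claws and off leaves removed, one copy of $P$ for each off claw, and at most $2s$ isolated nodes. It is an induced substructure of $X+10sP$.

Every collision is between a claw and a leaf that share a tip. Keep the claws and leaves of the chosen collisions, together with the nodes that remain when all designated claws and leaves are removed. Each retained node has exactly the parents that it has in $X'$. So the retained nodes induce $X'$. □

In particular, suppose that $A_1$ has a claw and $A_2$ has a leaf. Taking $X=\frac s4A_1+\frac{3s}4A_2$ shows that a trial makes the join of $A_1$ and $A_2$ from $A_1$, $A_2$ and $P$.

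### 2.2 Proof of NP-Hardness

**Theorem 7** *There are an absolute constant $c$ and an algorithm with the following property. Let $\mathcal C$ be a set of structures on $n$ nodes that is closed under permuting the nodes, and suppose that $s^cA$ is available for some pattern $A$. Using weight queries to $\mathcal C$, the algorithm decides GAP-IS on $s/4$ vertices in time polynomial in $n$.*

**Proof:** The algorithm maintains a *stock*, which is a structure known to be available. It finds an initial stock $s^cA$ by applying Lemma 3 to the empty directed system, once for each pattern. It stops as soon as a trial decides the instance, so we describe a run in which this happens only at the end.

**Stages.** Suppose the stock contains $r\ge20s$ separate copies of each structure on some list. A *stage* repeats one operation in $\lfloor r/(20s)\rfloor$ trials. Each trial uses at most $10s$ copies of each listed structure, and takes the rest of the stock as $R$. At least $r/2$ copies of each listed structure remain.

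If half of the trials end in outcome (iii), we obtain at least $r/(80s)$ copies of $V$. Otherwise, at least a sixth of the trials make the same new structure. We then obtain at least $\kappa r$ copies of it, where $\kappa=\varepsilon/720$, and add it to the list.

Thus a stage reduces $r$ by only a constant factor. The algorithm has two phases of $O(\log s)$ stages each. The second phase needs $r\ge20s^2$ throughout, so it can start from $s^{c'}$ copies of $V$, for an absolute constant $c'$. We choose $c$ so that $r\ge80s^{c'+1}$ throughout the first phase.

**Phase 1: obtaining v-structures.** We skip this phase if the initial pattern is $V$. We leave it as soon as half the trials of a stage end in outcome (iii).

An *end block* is an undirected block with exactly one node, its *base*, that lies in other blocks. We build a block tree with at least $s$ marked end blocks, such that

$$\text{the marked bases are distinct, and no block contains two of them.} \tag{3}$$

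One doubling of the pattern gives two blocks $e,e'$ that share a node $x$. Double twice more, each time using a copy of $e$ and its three nodes other than $x$. The first of these doublings gives a path of four blocks. The second gives a tree with three or four end blocks, all copies of $e'$. Mark them. Each base lies only in its end block and in its own copy of $e$, so (3) holds.

Now double repeatedly at a marked end block, using its three nodes other than the base, and unmark the two copies of that block. This glues two copies of the tree at a node that is not a base, so (3) is preserved. The number of marked blocks changes from $q$ to $2q-2$. After $O(\log s)$ stages it is at least $s$.

Use this tree to encode $H$. Assign one marked block to each vertex as its piece, and force the other blocks, which form a connected trunk. For each edge of $H$, identify one non-base node from the piece at each end, using each node at most once. An intended graph is an induced substructure of the tree together with at most $3s$ isolated nodes. So $10s$ copies of the tree support a trial.

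No selection of this system has a collision. By (3), and because $H$ has no triangle, every triangle in the union of the blocks lies in one block. A collision would close a cycle through the trunk that uses edges of more than one block. Take a shortest such cycle in the graph of the selection. It has length at least four. A chord would split it into two shorter cycles, one of which again uses more than one block. So it has no chord, which contradicts chordality.

Every trial that does not decide the instance therefore ends in outcome (iii). One stage of these trials supplies the required copies of $V$.

**Phase 2: using v-structures.** All systems are now directed, so outcome (iii) does not occur. A *zigzag* of length $\ell$ from $z_0$ to $z_\ell$ is a sequence of blocks

$$(g_1;z_0,z_1),\ (g_2;z_1,z_2),\ \dots,\ (g_\ell;z_{\ell-1},z_\ell),$$

in which the nodes $g_i$ and $z_i$ are all distinct.

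*Step 1: the star.* Starting from $V$, double five times, always at a copy of the original block. Each doubling increases by one the number of blocks at one parent of that block, and leaves the number at the other parent unchanged. The sum of the two numbers grows from 2 to 7. So one parent lies in at least four blocks, and four of these induce $Y$.

*Step 2: the chain.* Sprouting at the head of $V$ gives $P$. Sprouting at each end of $P$ then gives a tree $W$, which is $P$ with one leaf at each end.

*Step 3: trees with many claws.* Let $T_0=Y$, with one leaf called the root leaf. Regard $T_0$ also as a *bottom claw*, whose base is the tip of the root leaf.

To construct $T_{j+1}$, join a claw of a new star to the root leaf of $T_j$. The center of the new star still has three leaves, so it is again the center of a claw. Join this claw to the root leaf of a second copy of $T_j$. One of the two remaining leaves at the center becomes the new root leaf.

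Let $h=\lceil\log_2s\rceil$. Then $T_h$ has at least $s$ bottom claws. The zigzags from its root tip to their centers all have the same length.

*Step 4: attaching the trees.* Treat each of the three leaves of $W$ as follows. Join a claw of a new star to the leaf, and then join the resulting claw to the root leaf of $T_h$. Call the result $W^+$. Treat three of the four leaves of $Y$ in the same way, obtaining $Y^+$.

Each of $W^+$ and $Y^+$ carries three copies of $T_h$. In both, the base of a treated leaf is connected to every bottom center in its copy of $T_h$ by a zigzag of one common length $d$. Steps 1 to 4 take $O(\log s)$ stages.

*Step 5: closing cycles.* For each vertex $v$ of $H_0$, take copies $W_v^+$ and $Y_v^+$ from the stock. In each, assign the three copies of $T_h$ to the three edges at $v$.

For every ordered pair $(u,v)$ of adjacent vertices, apply Lemma 6 to the current union of these structures. Designate bottom claws in the tree of $W_u^+$ assigned to $uv$. Designate leaves from distinct bottom claws in the tree of $Y_v^+$ assigned to $uv$. Keep just one of the joined pairs. Each tree is used in one trial, and all these trials together use at most $10s^2$ copies of $P$.

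Put $\ell=2d+2$. After deleting unneeded nodes, we have an available structure $Z$ that consists of

- a copy $P_u$ of $P$ for each vertex $u$, with its ends assigned to the edges at $u$;
- a node $y_v$ carrying one leaf, for each vertex $v$;
- for each ordered adjacent pair $(u,v)$, a zigzag of length $\ell$ from the end of $P_u$ assigned to $uv$ to the node $y_v$.

The zigzags are disjoint except at their endpoints.

*Step 6: deciding the instance.* Let $H^*$ be $H_0$ with each edge subdivided $2\ell$ times, and let $k^*=k_0+\ell|E(H_0)|$. Then $\alpha(H^*)\ge k^*$ if and only if $\alpha(H_0)\ge k_0$.

Form a system whose nodes are the vertices of $H^*$ and two further nodes $t_v,p_v$ for each vertex $v$ of $H_0$. A subdivision vertex $x$ with neighbors $x',x''$ has the piece $(x;x',x'')$, of weight one. A vertex $v$ of $H_0$ has neighbors $v_1,v_2,v_3$ in $H^*$, numbered like the ends of $P_v$. Its piece is the following.

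| Block | Weight | State |
|---|---|---|
| $(t_v;v_1,v_2)$ | 2 | on |
| $(v;t_v,v_3)$ | 1 | on |
| $(t_v;p_v,v)$ | 2 | off |

The third block has the same head as the first and forms a cycle with the second. So the piece weighs more than 2 only in its on state. No block has adjacent parents. Apply Lemma 3 with $R$ empty and $\tau=k^*+2|V(H_0)|$.

If two adjacent vertices of $H^*$ were both on, their blocks would contain a directed cycle of length two or three. So outcome (ii) gives an independent set of size at least $k^*$, and we answer yes.

It remains to exclude outcome (i) in a yes instance. Let $I$ be an independent set of $H_0$ of size at least $k_0$. Order each edge as $(u,v)$ with $v\notin I$, and number its subdivision vertices $x_1,\dots,x_{2\ell}$ from $u$. Turn on $I$ and all the vertices $x_2,x_4,\dots,x_{2\ell}$, and turn off the rest. These blocks have total weight at least $\tau$.

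Their union contains a copy of $P$ for each $u\in I$, a leaf at each $v\notin I$, and a zigzag of length $\ell$ from $x_1$ to $v$ for each ordered edge $(u,v)$. Map these to the corresponding parts of $Z$. For $u\in I$, map the isolated node $p_u$ to the tip of the leaf at $y_u$. The image is an induced substructure of $Z$. So the blocks form a selection with an available graph.

Outcome (i) therefore occurs only in a no instance, and we answer no. □

**Theorem 8** *Let $\pi$ be an admissible prior, and let $\gamma>0$. Suppose that for all sufficiently large $n$, some allowed structure has defect at least $n^\gamma$. Then $\pi$-LEARN is NP-hard under polynomial-time Turing reductions, even with binary variables and one case.*

*Under the same hypotheses and reductions, maximizing BIC over the allowed structures is NP-hard on binary data. The same holds for BDeu with any fixed rational equivalent sample size.*

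**Proof:** Given an instance of GAP-IS, choose a sufficiently large $n$, polynomial in $s$, with $n^\gamma\ge12(8K+1)s^c$. Lemma 2 gives the hypothesis of Theorem 7, and Lemma 1 implements its weight queries. □

The reduction never evaluates the prior. If $\pi_n(G)$ is rational and computable in polynomial time, then $\pi$-LEARN is also in NP.

Apart from the type of reduction, Theorem 8 contains Chickering's theorem. It also applies, with a bound $K\ge2$ on the parents, to polytrees, planar structures, structures of treewidth at most two, and decomposable structures whose skeletons are 2-trees. It continues to apply after any admissible reweighting of these families, and after any exchangeable enlargement that keeps the prior admissible.

### 2.3 Consequences and Limits

The theorem extends from search to Bayesian averaging.

**Corollary 9** *Under the hypotheses of Theorem 8, it is NP-hard under Turing reductions to approximate the BDe marginal likelihood $\sum_G\pi_n(G)p(D\mid G)$ within a factor $2^{n^a}$, for any fixed integer $a\ge1$. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no polynomial-time algorithm samples the posterior within total variation distance $1/4$ on all instances.*

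**Proof:** For any polynomially bounded positive integer $\lambda$, Equation 4 below gives an instance with $p(D\mid G)=\theta^n2^{\lambda w(G)}$, where $\theta$ is known. Let $w^*$ be the largest weight of an allowed structure. The marginal likelihood lies between $2^{-n^b}$ and $1$ times $\theta^n2^{\lambda w^*}$. With $\lambda=n^b+2n^a+1$, the approximation therefore determines $w^*$.

With $\lambda=n^b+3$, the structures of weight below $w^*$ have posterior probability at most $1/8$. An approximate sample then has weight $w^*$ with probability at least $5/8$, and a majority vote determines $w^*$ with exponentially small error. In both cases we can answer weight queries. □

A *$q$-hub cactus* has $q$ ordered hubs, each a parent of all later hubs and of all non-hubs. The non-hubs induce a triangular cactus.

**Corollary 10** *Let $\pi$ be admissible, and suppose that every nonempty induced substructure of an allowed structure is allowed. If $\pi$-LEARN is in P and $\mathrm P\ne\mathrm{NP}$, then the allowed structures have bounded defect. In that case there is a constant $q$ such that every distribution they represent is represented by a hub cactus with at most $q$ hubs.*

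**Proof:** Suppose the defect is unbounded. By Lemma 2, for one pattern $A$ all the structures $rA$ are allowed. Taking induced substructures gives an allowed structure of defect at least $\lfloor n/4\rfloor$ for every $n$, and Theorem 8 applies.

Now let deleting a set $J$ of $\delta$ nodes from $G$ leave a cactus. Take $J$ and all parents of its nodes as hubs. There are at most $(K+1)\delta$ of them. If two non-hubs have a common child, that child lies outside $J$, so they are already adjacent.

Hence the moral graph of $G$ is contained in the skeleton of the resulting hub cactus. That structure has no v-structure, so it represents every distribution that factorizes over the cliques of its skeleton. This includes every distribution represented by $G$. □

The exception for cacti is necessary. The next proposition is a direct application of known tools: the connection between triangular cacti and matroid parity (Lovász, 1980), and conditioning on a common parent (Friedman et al., 1997).

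**Proposition 11** *For fixed $q$, $\pi$-LEARN is in P for the flat prior on $q$-hub cacti with $n\ge q$ nodes.*

**Proof:** Try every hub set $J$, and put $\Psi(S)=\ln\Phi(S\cup J)-\ln\Phi(J)$. In a cactus, a node and its parents lie in one bridge or triangle. Equation 1 therefore telescopes. Up to a term that depends only on $J$, its logarithm is the sum of

$$\Psi(B)-\sum_{v\in B}\Psi(\{v\})$$

over the bridges and triangles $B$.

Represent a triangle $uvw$ by the pair of edges $uv,uw$ in a multigraph. Represent a bridge $uv$ by the edge $uv$ paired with a private isolated edge. A collection of bridges and triangles forms a cactus exactly when the union of its pairs is a forest.

Finding a maximum-weight collection of pairs with independent union takes polynomial time in a matroid represented over a fixed finite field (Iwata and Kobayashi, 2017). The BDe scores are rationals of polynomial length, so rounding the logarithms to polynomially many bits preserves the optimum. □

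The bound $n^\gamma$ in Theorem 8 cannot be lowered to $\log n$ unless $\mathrm P=\mathrm{NP}$. Consider the flat prior on structures that consist of at most $\lceil\log_2n\rceil$ separate v-structures and isolated nodes. Search is then a weighted packing problem with logarithmically many triples. Color coding solves it in polynomial time (Alon et al., 1995).

### 2.4 Proof of Lemmas

**Proof of Lemma 1:** We treat BDe first. Let $\lambda$ be a positive integer, and define

$$\theta=\frac{2^{-\lambda\sum_S|w(S)|}}{2n},\qquad q(S)=\theta^{|S|}\,2^{\lambda\sum_{T\subseteq S}w(T)},$$

where unspecified weights are zero. Adding a node to $S$ multiplies $q(S)$ by at most $1/(2n)$. To the binary vector that equals one exactly on $S$, assign the mass

$$\sum_{T\supseteq S}(-1)^{|T\setminus S|}q(T)\ \ge\ q(S)\left(2-\left(1+\tfrac1{2n}\right)^n\right)>0.$$

By Möbius inversion, these masses form a distribution $p_0$ in which all variables of $S$ equal one with probability $q(S)$. Its marginals on at most $K+1$ variables are computable in polynomial time by inclusion and exclusion.

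Take $N'=1$, and let the database be the single case of all ones, as in Chickering (1996). Then $\Phi(S)=q(S)$, and so

$$p(D\mid G)=\theta^n\,2^{\lambda w(G)}. \tag{4}$$

With $\lambda=n^b+1$ and $p=\theta^n2^{\lambda\tau-n^b}$, a structure reaches $p$ exactly when it is allowed and has weight at least $\tau$.

For BIC and BDeu we use small parity biases, following an idea of Srebro (2003). Let $g=K+1$. Sets larger than $g$ are never covered, so we ignore their weights. Implied constants below depend only on $K$ and $N'$.

Write the states as $\pm1$. For a database of $m$ cases, let $a_S$ be the empirical mean of $\prod_{i\in S}x_i$. Let $a$ be the largest $|a_S|$ with $1\le|S|\le g$. For a set $T$ of size $j\le g$,

$$N_T(x)=m2^{-j}\Bigl(1+\sum_{\emptyset\ne S\subseteq T}a_S\prod_{i\in S}x_i\Bigr).$$

For both scores, $\ln\Phi(T)=\sum_x\varphi_j(N_T(x))$, where $\varphi_j''(y)=1/y+O(y^{-2})$ and $\varphi_j'''(y)=O(y^{-2})$. Assume $a\le2^{-g-1}$, and expand at $y=m2^{-j}$. The linear terms cancel, and orthogonality of the parities gives

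$$\ln\Phi(T)=\psi_j+\frac m2\sum_{\emptyset\ne S\subseteq T}a_S^2+O(a^2+ma^3),\qquad \psi_j=2^j\varphi_j(m2^{-j}).$$

For both scores, $\psi_j$ is an affine function of $j$ plus $-2^{j-1}\ln m+O(1)$. For BDeu this follows from Stirling's formula. Define $\beta_j$ by $\psi_j=\sum_i\binom ji\beta_i$. Then $\beta_j=-\frac12\ln m+O(1)$ for $j\ge2$. If all single variables have mean zero, the logarithmic score of $G$ is

$$n\beta_1+\sum_{S\text{ covered}}\Bigl(\beta_{|S|}+\frac m2a_S^2\Bigr)+O\bigl(n(a^2+ma^3)\bigr). \tag{5}$$

We now prescribe the means. Choose distinct elements $\xi_1,\dots,\xi_n$ of the field of order $2^{\lceil\log_2n\rceil}$. Regard $u_i=(1,\xi_i,\dots,\xi_i^{2g-1})$ as a vector over $\mathbb F_2$. The ambient space has size $Q=n^{O(1)}$. By the Vandermonde determinant, no nonempty set of at most $2g$ of these vectors sums to zero.

Each vector $z$ of the space defines a case $x_i=(-1)^{\langle u_i,z\rangle}$. The *neutral batch* contains all $Q$ such cases. In it, all parities of order 1 to $g$ have mean zero. The *batch of $S$* contains twice each case with $\langle\sum_{i\in S}u_i,z\rangle=0$. In it, the parity of $S$ has mean one, and all other parities of order 1 to $g$ have mean zero.

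Use $L$ batches in total, so that $m=LQ$. Put $\mu=1/(1+\max_S|w(S)|)$. For $2\le|S|\le g$, let the number of batches of $S$ be a nonnegative integer within one of

$$L\sqrt{2\bigl(\mu w(S)-\beta_{|S|}\bigr)/m}.$$

The radicand is positive for large $m$. These choices use $O(n^g\sqrt{L\ln m})$ batches, and we make the others neutral. Then $a=O(\sqrt{\ln m/L})$, and each summand of (5) equals $\mu w(S)+O(Qa)$.

There are $O(n)$ covered sets, so the score is

$$n\beta_1+\mu w(G)+O\bigl(nQ(\ln m)^{3/2}/\sqrt L\bigr).$$

Take $L$ to be a sufficiently large polynomial in $n$ and $1/\mu$. Then the batches fit, the assumed bound on $a$ holds, and the error is below $\mu/4$. A threshold within $\mu/8$ of $n\beta_1+\mu(\tau-\frac12)$ answers the query. All these quantities can be computed to the required accuracy in polynomial time. □

**Proof of Lemma 2:** A structure with no induced pattern is a triangular cactus. Indeed, it has no v-structure, so its skeleton is chordal. A shortest cycle of length at least four would have a chord that splits it into two triangles. Its four nodes would then induce a diamond or a complete structure.

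Take a maximal collection of disjoint induced patterns in the given structure. Deleting their nodes leaves a cactus, so there are at least $\delta/4$ of them. Some pattern occurs $r'\ge\delta/12$ times.

At most $4Kr'$ edges enter these $r'$ copies. The graph that records which copies are adjacent therefore has average degree at most $8K$. By Turán's theorem, at least $r'/(8K+1)$ copies are pairwise nonadjacent. □

**Proof of Lemma 3:** We first show that weight queries reveal the covered sets of size at most four of some maximizer of $w$. Find the maximum $w^*$ by binary search. Suppose some sets have been declared covered and others uncovered. Add $1$ to the weights of the former, and subtract $1$ from the weights of the latter. The new maximum equals $w^*$ plus the number of sets declared covered exactly when some maximizer of $w$ agrees with all declarations. So the sets can be decided one at a time.

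If $R$ and the system together have more than $n$ nodes, report (i). Otherwise place them on disjoint sets of variables. Give each forced block a weight $M_1$ greater than the total optional weight. Let $M_2$ be greater than the total weight of all blocks, and write $\omega(e)$ for the weight of a block $e$. Assign *block weights* to sets as follows.

- In a directed system, each pair that is an edge of some block gets $-M_2$. The node set of each block $e$ gets $2M_2+\omega(e)$.
- For a complete block $e$, each of its six edges gets $-M_2$, and its node set gets $6M_2+\omega(e)$.
- For a diamond $e$, the middle edge gets $-2M_2$, and each of the other four edges gets $-M_2$. Its two triangles get $3M_2$ and $3M_2+\omega(e)$.

Let $M_3$ be greater than the sum of the absolute values of these weights. Assign the following *constraint weights*.

- Each pair or triple of nodes of $R$ and $U$ that meets $R$ gets $M_3$ if $R$ covers it, and $-M_3$ otherwise.
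- Each pair in $U$ that is not an edge of a block gets $-M_3$.
- In a directed system, each triple in $U$ that is not a block gets $-M_3$, as does each set of four nodes in $U$.

All other weights are zero. Let $f$ be the number of forced blocks, and let $\rho$ be the number of pairs and triples covered by $R$. Put $\tau'=\tau+fM_1+\rho M_3$.

If a selection of weight at least $\tau$ has a graph $F$ with $R+F$ available, then exchangeability gives a member of $\mathcal C$ of weight at least $\tau'$. So if the maximum is below $\tau'$, we report (i).

Otherwise, let $G$ be a maximizer. By the choice of $M_3$, it covers every set with a positive constraint weight and none with a negative one. Thus it induces a structure equivalent to $R$ on the nodes of $R$, and it has no edge from those nodes to $U$. Let $F$ be the structure that it induces on $U$. Then $R+F$ is available, all edges of $F$ belong to blocks, and its block weights total at least $\tau+fM_1\ge0$.

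Suppose the system is directed. No node of $F$ has three parents, because no set of four nodes is covered. A node with two parents covers the node set of a block. It must be the head of that block, because the block's parents are nonadjacent. Such a node contributes $\omega(e)$, counting its two incoming edges. A node with one parent contributes $-M_2$, which would make the total negative. So $F$ is an acyclic union of blocks with distinct heads.

Suppose the system is undirected. If $F$ has a v-structure, report (iii). Otherwise $F$ is chordal and covers exactly its cliques. A block $e$ then contributes zero if none of its edges is present, and $\omega(e)$ if all are present. In any other case it contributes at most $\omega(e)-M_2$, which would make the total negative. So $F$ is a chordal union of blocks.

In both cases, the weights $\omega(e)$ of the blocks of $F$ sum to at least $\tau+fM_1$. By the choice of $M_1$, all forced blocks are present, and the optional blocks weigh at least $\tau$. We report (ii). □

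## 3 References

[Alon et al., 1995] Alon, N., Yuster, R., and Zwick, U. (1995). Color-coding. *Journal of the ACM*, 42:844–856.

[Chickering, 1996] Chickering, D. M. (1996). Learning Bayesian networks is NP-complete. In *Learning from Data: Artificial Intelligence and Statistics V*, pages 121–130. Springer.

[Chickering et al., 2004] Chickering, D. M., Heckerman, D., and Meek, C. (2004). Large-sample learning of Bayesian networks is NP-hard. *Journal of Machine Learning Research*, 5:1287–1330.

[Chlebík and Chlebíková, 2006] Chlebík, M. and Chlebíková, J. (2006). Complexity of approximating bounded variants of optimization problems. *Theoretical Computer Science*, 354:320–338.

[Chow and Liu, 1968] Chow, C. and Liu, C. (1968). Approximating discrete probability distributions with dependence trees. *IEEE Transactions on Information Theory*, 14:462–467.

[Dasgupta, 1999] Dasgupta, S. (1999). Learning polytrees. In *Proceedings of the Fifteenth Conference on Uncertainty in Artificial Intelligence*, pages 134–141.

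[Friedman et al., 1997] Friedman, N., Geiger, D., and Goldszmidt, M. (1997). Bayesian network classifiers. *Machine Learning*, 29:131–163.

[Gaspers et al., 2015] Gaspers, S., Koivisto, M., Liedloff, M., Ordyniak, S., and Szeider, S. (2015). On finding optimal polytrees. *Theoretical Computer Science*, 592:49–58.

[Grüttemeier and Komusiewicz, 2022] Grüttemeier, N. and Komusiewicz, C. (2022). Learning Bayesian networks under sparsity constraints: A parameterized complexity analysis. *Journal of Artificial Intelligence Research*, 74:1225–1267.

[Harviainen et al., 2026] Harviainen, J., Sommer, F., and Sorge, M. (2026). Exact and approximate algorithms for polytree learning. arXiv:2605.03622.

[Heckerman et al., 1995] Heckerman, D., Geiger, D., and Chickering, D. M. (1995). Learning Bayesian networks: The combination of knowledge and statistical data. *Machine Learning*, 20:197–243.

[Hemmecke et al., 2012] Hemmecke, R., Lindner, S., and Studený, M. (2012). Characteristic imsets for learning Bayesian network structure. *International Journal of Approximate Reasoning*, 53:1336–1349.

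[Höffgen, 1993] Höffgen, K. (1993). Learning and robust learning of product distributions. In *Proceedings of the Sixth Annual Conference on Computational Learning Theory*, pages 77–83.

[Iwata and Kobayashi, 2017] Iwata, S. and Kobayashi, Y. (2017). A weighted linear matroid parity algorithm. In *Proceedings of the 49th ACM Symposium on Theory of Computing*, pages 264–276. Full version: arXiv:1905.13371.

[Korhonen and Parviainen, 2013] Korhonen, J. H. and Parviainen, P. (2013). Exact learning of bounded tree-width Bayesian networks. In *Proceedings of the Sixteenth International Conference on Artificial Intelligence and Statistics*.

[Korhonen and Parviainen, 2015] Korhonen, J. H. and Parviainen, P. (2015). Tractable Bayesian network structure learning with bounded vertex cover number. In *Advances in Neural Information Processing Systems 28*.

[Lewis and Yannakakis, 1980] Lewis, J. M. and Yannakakis, M. (1980). The node-deletion problem for hereditary properties is NP-complete. *Journal of Computer and System Sciences*, 20:219–230.

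[Lovász, 1980] Lovász, L. (1980). Matroid matching and some applications. *Journal of Combinatorial Theory, Series B*, 28:208–236.

[Meek, 2001] Meek, C. (2001). Finding a path is harder than finding a tree. *Journal of Artificial Intelligence Research*, 15:383–389.

[Poljak, 1974] Poljak, S. (1974). A note on stable sets and colorings of graphs. *Commentationes Mathematicae Universitatis Carolinae*, 15:307–309.

[Srebro, 2003] Srebro, N. (2003). Maximum likelihood bounded tree-width Markov networks. *Artificial Intelligence*, 143:123–138.

[Verma and Pearl, 1990] Verma, T. and Pearl, J. (1990). Equivalence and synthesis of causal models. In *Proceedings of the Sixth Conference on Uncertainty in Artificial Intelligence*.
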